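# Penalized Sample Average Approximation with a Data-Driven Penalty for Stochastic Programs with Complementarity Constraints: When Exponential Convergence Is Possible, and at What Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a one-stage stochastic mathematical program with complementarity constraints (SMPCC) with a compact decision set and Lipschitz integrands. Liu, Xu and Ye proved exponential convergence of the optimal solutions of a penalized sample average approximation (SAA). They assume light tails, MPEC-NNAMCQ at every optimal solution, and a penalty parameter above an unknown threshold. We choose the parameter from the sample and assume no constraint qualification. We compare the resulting estimator with all consistent estimators, that is, all those which find the solution set, or detect infeasibility, under every bounded reweighting of the true law.

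For light tails, the estimator converges exponentially if and only if the optimal value is upper semicontinuous with respect to relative entropy. When this condition fails, no consistent estimator converges exponentially. The condition can hold even when plain SAA and every fixed penalty parameter are inconsistent.

We also determine the best exponent. If the random constraint function puts no mass on hyperplanes, then for almost every linear perturbation of the objective the estimator attains Bahadur's lower bound, at all but countably many accuracies. With a trimmed sample, this needs only a moment of order greater than one. Without the hyperplane and genericity conditions, the estimator has the best worst-case exponent over vanishing perturbations of the data, again at all but countably many accuracies.

**Keywords:** partial penalization, MPEC-metric regularity, relative entropy, large deviations, Bahadur efficiency.

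**AMS subject classification:** 90C15, 90C33, 60F10, 62F12.

## 1 Introduction

The subject of this paper is the one-stage SMPCC

$$
\begin{aligned}
\min_{x,y}\quad&\mathbb E[f(x,y,\xi)]\\
\text{s.t.}\quad&(x,y)\in D,\qquad 0\le \mathbb E[F(x,y,\xi)]\perp y\ge0 .
\end{aligned}\tag{1}
$$

Here $D\subset\mathbb R^n\times\mathbb R^m$ is compact, $f$ is real valued, $F$ takes values in $\mathbb R^m$, and the random vector $\xi$ has an unknown law $P$. We observe an iid sample $\xi^1,\dots,\xi^N$. Plain SAA replaces the expectations by sample averages $\hat f$ and $\hat F$. It was analyzed by Birbil, Gürkan and Listes [2] and by Meng and Xu [12].

Building on the partial penalty of [9], Liu, Xu and Ye [11] proposed to solve instead

$$
\begin{aligned}
\min_{x,y,z}\quad&\hat f(x,y)+\rho\|\hat F(x,y)-z\|_1\\
\text{s.t.}\quad&(x,y)\in D,\qquad 0\le z\perp y\ge0 .
\end{aligned}\tag{2}
$$

Their main result on optimal solutions [11, Theorem 5.1] bounds the probability of an error of size $\alpha$ by $c(\alpha)e^{-Nk(\alpha)}$, with unspecified positive constants. It requires smooth light-tailed data and MPEC-NNAMCQ at every optimal solution. It also requires the penalty parameters to converge to a number above an exact penalty threshold, which depends on $P$.

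Later work has given further sufficient conditions. Liu, Xu and Lin [10] obtained stability and exponential convergence for plain SAA under regularity conditions. Lew, Bonalli and Pavone [8] obtained almost sure convergence for expectation constraints without a constraint qualification, by relaxing the constraints. Their probability bounds are subexponential in $N$. The Rockafellian relaxations of Royset, Chen and Eckstrand [14] also give convergence without a constraint qualification. These results leave open which problems admit exponential convergence, and how large the exponent can be.

We address both questions with one estimator. It solves (2) for $\rho=1,2,4,\dots$ and stops when the penalty term is small, or when the term is so large that infeasibility is reported. Assume that the integrands have a Lipschitz bound with a moment of order greater than one, and that the sample is trimmed unless the tails are light. The results are as follows.

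- **Consistency (Theorem 5.1).** The estimator converges almost surely without a constraint qualification. For a feasible problem, the selected parameters stay bounded exactly when an exact penalty parameter exists.
- **A necessary and sufficient condition (Theorem 5.3).** For light tails, convergence is exponential if and only if the optimal value is upper semicontinuous at $P$ in relative entropy. Otherwise no consistent estimator, in the sense of Definition 2.2, converges exponentially. MPEC-NNAMCQ at a single optimal solution implies the condition.
- **The best exponent (Theorem 5.4).** Suppose that the law of $F(x,y,\xi)$ never charges a hyperplane. For almost every linear perturbation of the objective and all but countably many $\alpha$, we find the exact exponent, and no consistent estimator has a larger one. Under the hypotheses of [11], the same holds for almost every small linear perturbation, at those of these $\alpha$ whose optimal exponent is below a positive level.
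- **A local minimax version (Theorem 5.5).** Without the hyperplane and genericity conditions, the estimator has the best worst-case exponent over vanishing perturbations of the data, for all but countably many $\alpha$.

The lower bounds use Bahadur's change of measure [1]. Bahadur's bound is not always attainable, even in parametric models [6]. The difficulty here is to attain it when the solution set depends discontinuously on the law. We show that, outside an event of probability $e^{-Nr+o(N)}$, the output nearly solves the problem for some law within relative entropy $r$ of $P$. This step adapts a conditioning argument of Csiszár [4] to shrinking sets. The stopping rule then lets us restore exact feasibility without losing near optimality.

Optimality has been established under other criteria for empirical likelihood tests [7], for distributionally robust optimization [15], and for linear stochastic optimization [16].

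Section 2 fixes the notation. Section 3 defines the estimator and proves the deterministic lemmas. Section 4 contains the probabilistic estimates, Section 5 the theorems, and Section 6 examples.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and put
$$w=(x,y),\qquad s=n+m,\qquad h=(f,F),\qquad C=\{(x,y)\in D:y\ge0\}.$$
We assume $C\ne\emptyset$. For a vector function $g$ on $C$, let $\|g\|_\infty=\max_{w\in C}\|g(w)\|_1$. Lipschitz constants also use the 1-norm on values.

### 2.1 Residuals and solution sets

The following assumption is in force throughout.

**Assumption 2.1** *The set $D$ is compact and $h$ is measurable in $\xi$. A known finite measurable function $L$ satisfies*
$$\|h(w,\xi)\|_1\le L(\xi),\qquad \|h(w,\xi)-h(w',\xi)\|_1\le L(\xi)\|w-w'\|\qquad(w,w'\in C),$$
*and $\mathbb E[L^p]<\infty$ for some $p>1$.*

We say that $P$ has *light tails* if $\mathbb E[e^{tL}]<\infty$ for some $t>0$. Assumption 4.4 of [11], on a ball containing $D$, provides such an $L$.

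Let $Z(y)=\{z\ge0:z^Ty=0\}$. For a continuous $g=(\phi,\Phi):C\to\mathbb R\times\mathbb R^m$, define
$$\operatorname{res}_g(w)=\min_{z\in Z(y)}\|\Phi(w)-z\|_1,\qquad V_g(\rho)=\min_{w\in C}\{\phi(w)+\rho\operatorname{res}_g(w)\}.$$
The residual is lower semicontinuous and vanishes exactly at feasible points. For $\rho\ge1$ we have, everywhere on $C$,

$$|\operatorname{res}_g-\operatorname{res}_{g'}|\le\|g-g'\|_\infty,\qquad |(\phi+\rho\operatorname{res}_g)-(\phi'+\rho\operatorname{res}_{g'})|\le\rho\|g-g'\|_\infty.\tag{3}$$

For a law $Q$, let $h_Q=(f_Q,F_Q)=\mathbb E_Q[h(\cdot,\xi)]$, and write $\operatorname{res}_Q$ and $V_Q$ accordingly. Let $v(Q)$ and $S(Q)$ be the optimal value and the solution set of (1) under $Q$. Clearly $V_Q(\rho)\le v(Q)$.

If (1) is infeasible under $Q$, we set $v(Q)=\infty$ and $S(Q)=\{\dagger\}$. The symbol $\dagger$ is an extra point at infinite distance from $\mathbb R^s$. We write $d(w,A)$ for the distance from a point to a set, and $\operatorname{dist}(A,B)=\inf_{w\in A}d(w,B)$.

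### 2.2 Relative entropy and consistent estimators

Let $\mathcal Q$ be the set of laws with a bounded density with respect to $P$, and let
$$\mathcal Q_r=\{Q\in\mathcal Q:\mathrm{KL}(Q\|P)\le r\},\qquad \mathrm{KL}(Q\|P)=\int\log\frac{dQ}{dP}\,dQ .$$
Every $Q\in\mathcal Q$ inherits the moment assumptions made on $P$. We use Pinsker's inequality $\int|dQ-dP|\le\sqrt{2\,\mathrm{KL}(Q\|P)}$ and the data processing inequality

$$\mathrm{KL}(Q\|P)\ge Q(A)\log\frac1{P(A)}-H(Q(A)),\tag{4}$$

where $H\le\log2$ is the binary entropy function.

**Definition 2.2** An *estimator* is a sequence of measurable functions $T_N$ of the sample, with values in $\mathbb R^s\cup\{\dagger\}$. It is *consistent* if, for every $Q\in\mathcal Q$, we have $d(T_N,S(Q))\to0$ in probability when the sample is drawn from $Q$. It *converges exponentially* if, under $P$,
$$\limsup_{N\to\infty}\frac1N\log\operatorname{Prob}\{d(T_N,S(P))\ge\alpha\}<0\qquad\text{for every }\alpha>0.$$

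The next lemma is due to Bahadur [1].

**Lemma 2.3** *Let $Q\in\mathcal Q$ and $\operatorname{dist}(A,B)>\alpha$. If $d(T_N,A)\to0$ in probability under $Q$, then under $P$*
$$\liminf_{N\to\infty}\frac1N\log\operatorname{Prob}\{d(T_N,B)>\alpha\}\ge-\mathrm{KL}(Q\|P).$$

**Proof.** The event $E_N=\{d(T_N,B)>\alpha\}$ satisfies $Q^N(E_N)\to1$. Applying (4) to the product laws gives
$$N\,\mathrm{KL}(Q\|P)\ge Q^N(E_N)\log\frac1{P^N(E_N)}-\log2 .$$
The claim follows on dividing by $N$. ∎

Consequently no consistent estimator has an exponent larger than

$$k(\alpha):=\inf\{\mathrm{KL}(Q\|P):Q\in\mathcal Q,\ \operatorname{dist}(S(Q),S(P))>\alpha\}.\tag{5}$$

We also need a weighted Pinsker inequality of the type in [3]. The Appendix gives a proof.

**Lemma 2.4** *If $P$ has light tails, there is $\Lambda\ge1$ such that $\int L\,|dQ-dP|\le\Lambda\sqrt r$ for all $r\le1$ and $Q\in\mathcal Q_r$. In particular, the norm and the Lipschitz constant of $h_Q-h_P$ are at most $\Lambda\sqrt r$.*

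### 2.3 Regularity and entropic stability

Let $X(b)=\{w\in C:F_P(w)+b\in Z(y)\}$. We call a feasible point $\bar w$ *regular* if there are $\kappa,a>0$ such that

$$d(w,X(b))\le\kappa\min_{z\in Z(y)}\|F_P(w)+b-z\|_1\qquad\text{for }w\in C,\ \|w-\bar w\|\le a,\ \|b\|_1\le a.\tag{6}$$

This is MPEC-metric regularity with only $F$ perturbed. For smooth data it therefore follows from MPEC-NNAMCQ [11, Section 2.2].

**Definition 2.5** A feasible problem (1) is *entropically stable* if
$$\lim_{r\downarrow0}\ \sup_{Q\in\mathcal Q_r}v(Q)=v(P).$$

## 3 Penalization of the sample problem

### 3.1 Choice of the penalty parameter

Fix tolerances $\varepsilon_N\in(0,1]$ with
$$\varepsilon_N\to0,\qquad\varepsilon_N\log\log N\to\infty .$$
Discard the observations with $L(\xi^k)>\tau_N:=\sqrt{\log N}$. If $P$ has light tails, we also allow $\tau_N=\infty$, so that nothing is discarded.

Let $\hat h=(\hat f,\hat F)$ and $\hat L$ be the averages of $h$ and $L$ over the retained observations. Write $\widehat{\operatorname{res}}$ and $\hat V$ for $\operatorname{res}_{\hat h}$ and $V_{\hat h}$. After elimination of $z$, problem (2) minimizes $\hat f+\rho\,\widehat{\operatorname{res}}$ over $C$.

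**Doubling rule.** For $\rho=1,2,4,\dots$, take a measurably selected minimizer $w$ of $\hat f+\rho\,\widehat{\operatorname{res}}$.

- If $\rho\,\widehat{\operatorname{res}}(w)\le\varepsilon_N$, stop and return $w_N=w$.
- If $\rho\,\widehat{\operatorname{res}}(w)>2\hat L+1$, stop and return $w_N=\dagger$.

Let $\rho_N$ be the last parameter used. If no observation is retained, return $\dagger$.

**Lemma 3.1** *The rule stops, and $\rho_N\le2^{(8\hat L+3)/\varepsilon_N}$.*

**Proof.** Suppose that it does not stop at $\rho=2^0,\dots,2^J$, and let $w^j$ be the corresponding minimizers. For $1\le j\le J$,
$$\hat V(2^{j-1})\le\hat V(2^j)-2^{j-1}\widehat{\operatorname{res}}(w^j)<\hat V(2^j)-\varepsilon_N/2 .$$
Also $\hat V(1)\ge-\hat L$ and $\hat V(2^J)\le3\hat L+1$. Hence $J\le(8\hat L+2)/\varepsilon_N$. ∎

**Definition 3.2** A point $w\in C$ is a *$\delta$-answer for $Q$* if, for some $\rho\ge1$,

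$$\rho\operatorname{res}_Q(w)\le\delta\qquad\text{and}\qquad f_Q(w)\le V_Q(\rho)+\delta.\tag{7}$$

The point $\dagger$ is a $\delta$-answer for $Q$ if (1) is infeasible under $Q$.

**Lemma 3.3** *If $\rho_N\|\hat h-h_Q\|_\infty\le\varepsilon_N$, then $w_N$ is a $2\varepsilon_N$-answer for $Q$. If $w_N\in C$, one may take $\rho=\rho_N$ in (7).*

**Proof.** For $w_N\in C$, both inequalities follow from (3) and the stopping test. If $w_N=\dagger$, then $\hat V(\rho_N)>\hat L+1$. A point feasible under $Q$ would give $\hat V(\rho_N)\le\hat L+\varepsilon_N$ by (3), which is impossible. ∎

### 3.2 Restoring feasibility

A nearly feasible point can be repaired by moving the point or by changing the law. The first method is the Lyusternik–Graves iteration; see [5].

**Lemma 3.4** *Let (6) hold at $\bar w$, and let $g=(\phi,\Phi)$ be continuous. Suppose that $\Delta=\Phi-F_P$ has norm at most $a$ and Lipschitz constant at most $1/(2\kappa)$. If $w\in C$ and $\|w-\bar w\|+2\kappa\operatorname{res}_g(w)\le a$, then some point feasible for $g$ lies within $2\kappa\operatorname{res}_g(w)$ of $w$.*

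**Proof.** Put $w^0=w$, and let $w^{i+1}$ be a point of $X(\Delta(w^i))$ nearest to $w^i$. By (6), $\|w^1-w^0\|\le\kappa\operatorname{res}_g(w)$. For $i\ge1$ we have $w^i\in X(\Delta(w^{i-1}))$, so
$$\|w^{i+1}-w^i\|\le\kappa\|\Delta(w^i)-\Delta(w^{i-1})\|_1\le\tfrac12\|w^i-w^{i-1}\|.$$
By induction, all iterates stay in the ball where (6) applies. Their limit is feasible because $Z$ has a closed graph. ∎

The second method uses the noise in the constraints. Define
$$r_0=-\log\sup\{P(u^TF(w,\xi)=t):w\in C,\ \|u\|=1,\ t\in\mathbb R\}\in[0,\infty].$$
Thus $r_0=\infty$ when no $F(w,\xi)$ charges a hyperplane.

**Lemma 3.5** *Let $0<r<r_0$. There is a constant $\Lambda_r$ with the following property. For every $Q\in\mathcal Q_r$, $w\in C$ and $b$ with $\|b\|_1\le1/\Lambda_r$, there is $Q'\in\mathcal Q$ such that*
$$F_{Q'}(w)=F_Q(w)+b,\qquad\|h_{Q'}-h_Q\|_\infty\le\Lambda_r\|b\|_1,\qquad\mathrm{KL}(Q'\|P)\le r+\Lambda_r\|b\|_1 .$$

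**Proof.** We first show that there are $M,\gamma>0$ with

$$\int_{\{L\le M\}}(u^TF(w,\xi)-t)^2\,dQ\ge\gamma\tag{8}$$

for all $Q\in\mathcal Q_r$, $w\in C$, $\|u\|=1$ and $t\in\mathbb R$. Otherwise there are $Q_j,w_j,u_j,t_j$ violating (8) with $M=j$ and $\gamma=j^{-3}$. By Chebyshev's inequality, the sets
$$A_j=\{L>j\}\cup\{|u_j^TF(w_j,\xi)-t_j|\le1/j\}$$
satisfy $Q_j(A_j)\to1$. Pass to a subsequence with $w_j\to w$, $u_j\to u$ and $t_j\to t\in[-\infty,\infty]$. Any $\xi$ lying in infinitely many $A_j$ satisfies $u^TF(w,\xi)=t$. Fatou's lemma gives $\limsup P(A_j)\le e^{-r_0}$. Then (4) gives $r\ge r_0$, a contradiction.

Now fix $Q$, $w$ and $b$. Let $A=\{L\le M\}$ and $Y=F(w,\xi)-\mathbb E_Q[F(w,\xi)\mid A]$. By (8), $\Sigma=\int_AYY^TdQ\succeq\gamma I$. Put
$$\varphi=1_A\,Y^T\Sigma^{-1}b,\qquad\lambda=2M\|b\|_1/\gamma .$$
Then $|\varphi|\le\lambda$, $\int\varphi\,dQ=0$ and $\int F(w,\xi)\varphi\,dQ=b$.

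For $\lambda\le1$, the law $dQ'=(1+\varphi)dQ$ belongs to $\mathcal Q$, has the required mean, and satisfies $\|h_{Q'}-h_Q\|_\infty\le M\lambda$. With $q=dQ/dP$ we have $\int|\log q|\,dQ\le r+1$. Hence
$$\mathrm{KL}(Q'\|P)\le\log(1+\lambda)+r+\lambda\int|\log q|\,dQ\le r+(r+2)\lambda.\qquad∎$$

**Proposition 3.6** *Let $P$ have light tails. Problem (1) is entropically stable if some optimal solution $\bar w=(\bar x,\bar y)$ satisfies one of the following conditions:*

*(i) $\bar w$ is regular;*

*(ii) $F_P(\bar x,\cdot)$ is strictly monotone on a neighborhood $W$ of $\bar y$ in $\mathbb R^m_+$, and $\{\bar x\}\times W\subset D$.*

**Proof.** By Lemma 2.4, it suffices to show that every neighborhood of $\bar w$ contains a $Q$-feasible point for all $Q\in\mathcal Q_r$, once $r$ is small. In case (i), apply Lemma 3.4 with $w=\bar w$.

In case (ii), let $B=\{y\ge0:\|y-\bar y\|\le a\}$ with $a$ small. We have $(y-\bar y)^TF_P(\bar x,y)>0$ at the points of $B$ with $\|y-\bar y\|=a$. By compactness, the same holds for $F_Q$ when $r$ is small. By Brouwer's theorem, the variational inequality for $F_Q(\bar x,\cdot)$ on $B$ has a solution $y'$. It satisfies $(y'-\bar y)^TF_Q(\bar x,y')\le0$, so $\|y'-\bar y\|<a$. Hence $y'$ solves the complementarity problem. ∎

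## 4 Uniform convergence

Since $\rho_N$ may be unbounded, we must approximate $\hat h$ by a function $h_Q$ with an error that tends to zero. The following finite-sample bound does so without loss in the exponent.

**Lemma 4.1** *There is a constant $c_0$, depending only on $C$ and $m$, with the following property. Let $\bar h$ and $\bar L$ be the averages of $h$ and $L$ over $\nu$ iid observations from a law $\mu$ under which $L$ is integrable. Let $0<\eta\le M$ and $r>0$. Outside an event of probability at most*
$$\exp\{c_0(M/\eta)^{s+1}-\nu r\},$$
*either $\bar L>M$, or there is a law $Q$ with bounded density $dQ/d\mu$ such that*
$$\mathrm{KL}(Q\|\mu)\le r,\qquad\|\bar h-h_Q\|_\infty\le\eta .$$

**Proof.** Take an $\eta/(4M)$-net of $C$ with $O((M/\eta)^s)$ points. Cover the ball of radius $M$ in $\mathbb R^{1+m}$ by $O((M/\eta)^{1+m})$ closed cubes of diameter $\eta/2$ in the 1-norm.

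A *cell* consists of all $M$-Lipschitz functions on $C$ whose value at each net point lies in a prescribed cube. Cells are closed and convex, and have diameter at most $\eta$. There are at most $\exp\{c_0(M/\eta)^{s+1}\}$ of them. If $\bar L\le M$, then $\bar h$ lies in a cell.

Consider a cell $A$ with $\operatorname{Prob}\{\bar h\in A\}\ge e^{-\nu r}$. Let $\Pi$ be the law of the sample conditioned on $\bar h\in A$. By symmetry, its $\nu$ marginals equal one law $Q$, and $dQ/d\mu\le e^{\nu r}$. Superadditivity of relative entropy with respect to a product measure gives
$$\nu\,\mathrm{KL}(Q\|\mu)\le\mathrm{KL}(\Pi\|\mu^\nu)=-\log\operatorname{Prob}\{\bar h\in A\}\le\nu r .$$
Moreover $h_Q=\mathbb E_\Pi[\bar h]\in A$ by convexity. So the conclusion holds whenever $\bar h\in A$. A union bound over the remaining cells finishes the proof. ∎

**Proposition 4.2** *Let $M_0=\mathbb E[L]+1$ and $R_N=2^{(8M_0+3)/\varepsilon_N}$.*

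*(i) For every $r>0$, outside an event of probability at most $e^{-Nr+o(N)}$, the output $w_N$ is a $2\varepsilon_N$-answer for some $Q\in\mathcal Q_r$.*

*(ii) With probability one, for all large $N$,*

$$\rho_N\le R_N\qquad\text{and}\qquad\|\hat h-h_P\|_\infty\le\varepsilon_N/R_N.\tag{9}$$

*If $P$ has light tails and $\tau_N=\infty$, there is $K>0$ such that (9) fails with probability at most $\exp(-N2^{-K/\varepsilon_N})$ for all large $N$.*

**Proof.** Let $\pi_N=P(L>\tau_N)\to0$ and $\mu_N=P(\cdot\mid L\le\tau_N)$. Given the set of retained indices, of size $\nu$, the retained observations are iid with law $\mu_N$. For $\lambda\in(0,1)$,

$$\operatorname{Prob}\{\nu<(1-\lambda)N\}\le2^N\pi_N^{\lambda N},\tag{10}$$

which decays faster than every exponential.

*Part (i).* If $\tau_N$ is finite, put $M=\tau_N$, so that $\hat L\le M$. Otherwise Chernoff's bound gives a constant $M\ge1$ with $\operatorname{Prob}\{\hat L>M\}\le e^{-Nr}$. In both cases, Lemma 3.1 shows that on $\{\hat L\le M\}$,
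$$\rho_N\le R:=2^{(8M+3)/\varepsilon_N}=N^{o(1)}.$$

Apply Lemma 4.1 to $\mu_N$, with $\eta=\varepsilon_N/R$ and entropy level $(1-\lambda)r$. When $\nu\ge(1-\lambda)N$, the exceptional probability is at most $\exp\{N^{o(1)}-(1-\lambda)^2Nr\}$. The law $Q$ so obtained satisfies $\rho_N\|\hat h-h_Q\|_\infty\le\varepsilon_N$. For large $N$ it also satisfies
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|\mu_N)-\log(1-\pi_N)\le r.$$
Now use Lemma 3.3 and (10), and let $\lambda\downarrow0$.

*Part (ii).* Put $\eta_N=\varepsilon_N/R_N=(\log N)^{-o(1)}$. Trimming can only lower the average of $L$. So, with probability one, eventually $\hat L\le M_0$ and hence $\rho_N\le R_N$.

Suppose first that $\tau_N$ is finite. The moment assumption gives
$$\|h_{\mu_N}-h_P\|_\infty=O(\tau_N^{1-p})=o(\eta_N).$$
Apply Lemma 4.1 to $\mu_N$ with $M=\tau_N$, $\eta=\eta_N/3$ and $r=\eta_N^2/(18\tau_N^2)$. Pinsker's inequality gives $\|h_Q-h_{\mu_N}\|_\infty\le\eta_N/3$. By (10) with $\lambda=1/2$, the exceptional probabilities are at most $\exp(-N^{1-o(1)})$. The Borel–Cantelli lemma gives (9).

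Suppose now that $\tau_N=\infty$. Apply Lemma 4.1 to $P$ with $M=M_0$, $\eta=\eta_N/2$ and $r=(\eta_N/2\Lambda)^2$. Lemma 2.4 gives $\|h_Q-h_P\|_\infty\le\eta_N/2$. By Chernoff's bound, $\operatorname{Prob}\{\hat L>M_0\}$ is exponentially small. Thus (9) fails with probability at most $2\exp(-Nr/2)$ for large $N$. Since $\eta_N\ge2^{-(8M_0+4)/\varepsilon_N}$, this gives the stated bound, which is summable. ∎

## 5 Asymptotic convergence analysis

### 5.1 Consistency

**Theorem 5.1** *Let Assumption 2.1 hold.*

*(i) With probability one, $d(w_N,S(P))\to0$. The estimator is consistent.*

*(ii) If $P$ has light tails and $\tau_N=\infty$, then for every $\alpha>0$ and all large $N$,*
$$\operatorname{Prob}\{d(w_N,S(P))\ge\alpha\}\le\exp(-N2^{-K/\varepsilon_N}).$$

*(iii) Let (1) be feasible. If $V_P(\bar\rho)=v(P)$ for some $\bar\rho\ge1$, then with probability one $\rho_N<4\bar\rho$ for all large $N$. If there is no such $\bar\rho$, then $\rho_N\to\infty$ with probability one.*

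**Proof.** *Parts (i) and (ii).* Under (9), Lemma 3.3 shows that $w_N$ is a $2\varepsilon_N$-answer for $P$.

If (1) is infeasible, then $\min_C\operatorname{res}_P>0$, so $\dagger$ is the only $\delta$-answer for small $\delta$. If (1) is feasible, every $\delta$-answer lies in $C$ and satisfies $\operatorname{res}_P\le\delta$ and $f_P\le v(P)+\delta$. By compactness and lower semicontinuity, these points approach $S(P)$ uniformly as $\delta\to0$.

Proposition 4.2(ii) now gives both claims. The same argument applies with any $Q\in\mathcal Q$ in place of $P$, which proves consistency.

*Part (iii).* Let $\rho\in[2\bar\rho,4\bar\rho)$ be a power of two, let $w$ minimize $\hat f+\rho\,\widehat{\operatorname{res}}$, and put $\Delta_N=\|\hat h-h_P\|_\infty$. By (3) and exactness,
$$v(P)+\tfrac\rho2\operatorname{res}_P(w)\le f_P(w)+\rho\operatorname{res}_P(w)\le v(P)+2\rho\Delta_N .$$
Hence $\widehat{\operatorname{res}}(w)\le5\Delta_N$. Under (9), $\rho\,\widehat{\operatorname{res}}(w)\le20\bar\rho\,\varepsilon_N/R_N\le\varepsilon_N$ for large $N$. So the rule stops no later than at $\rho$.

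Conversely, suppose that (9) holds eventually and $\rho_N=\rho$ infinitely often. For these $N$ we have $f_P(w_N)\le V_P(\rho)+2\varepsilon_N$, while $f_P(w_N)\to v(P)$. Thus $V_P(\rho)=v(P)$. ∎

For any $a_N=o(N)$, a sufficiently slow choice of $\varepsilon_N$ makes the bound in (ii) at most $e^{-a_N}$. With light tails, every speed below $N$ is therefore available without a constraint qualification. We next decide when the speed $N$ itself is available.

### 5.2 A necessary and sufficient condition for exponential convergence

The *$c$-tilted problem* is (1) with objective $f(w,\xi)-c^Tw$. It satisfies Assumption 2.1 after a constant is added to $L$.

**Lemma 5.2** *Let $P$ have light tails and let (1) be entropically stable. For every $\alpha>0$ there is $\delta>0$ with the following property. If $\|c\|\le\delta$ and $Q\in\mathcal Q_\delta$, then every $\delta$-answer $w$ for $Q$ in the $c$-tilted problem satisfies $d(w,S(P))<\alpha$.*

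**Proof.** Otherwise there are counterexamples $c_j,Q_j,w_j$ with $\delta_j\to0$. By stability, $v(Q_j)\le v(P)+o(1)$. In particular $w_j\in C$ for large $j$. Lemma 2.4 and (7) give $\operatorname{res}_P(w_j)\to0$ and $f_P(w_j)\le v(P)+o(1)$. All cluster points of $w_j$ therefore lie in $S(P)$, a contradiction. ∎

**Theorem 5.3** *Let Assumption 2.1 hold, let $P$ have light tails, and let (1) be feasible. The following are equivalent:*

*(a) problem (1) is entropically stable;*

*(b) the estimator $w_N$ converges exponentially;*

*(c) some consistent estimator converges exponentially;*

*(d) $k(\alpha)>0$ for every $\alpha>0$.*

**Proof.** (a)⇒(b). Take $\delta$ from Lemma 5.2, and apply Proposition 4.2(i) with $r=\delta$. Since $2\varepsilon_N\le\delta$ eventually,
$$\operatorname{Prob}\{d(w_N,S(P))\ge\alpha\}\le e^{-N\delta+o(N)}.$$

(b)⇒(c) follows from Theorem 5.1(i), and (c)⇒(d) follows from Lemma 2.3.

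(d)⇒(a). Let $Q_j\in\mathcal Q$ and $\mathrm{KL}(Q_j\|P)\to0$. By (d), $\operatorname{dist}(S(Q_j),S(P))\to0$. For large $j$ we can thus choose $w_j\in S(Q_j)\cap C$ with $d(w_j,S(P))\to0$. Lemma 2.4 gives $v(Q_j)=f_{Q_j}(w_j)\to v(P)$. ∎

Together with Proposition 3.6(i), this gives the exponential bound of [11, Theorem 5.1] for $w_N$. Regularity is needed at one optimal solution only, and no penalty threshold has to be known.

The implication (c)⇒(a) uses consistency only at laws close to $P$ in relative entropy. If (1) is feasible under all such laws, the requirement to detect infeasibility plays no role.

### 5.3 The best exponent

Let $S_c$, $k_c$ and $w_N^c$ denote the solution set, the function (5) and the estimator for the $c$-tilted problem. The function $k_c$ is nondecreasing, so it equals its left limit $k_c(\alpha-)$ for all but countably many $\alpha$.

**Theorem 5.4** *Let Assumption 2.1 hold and let (1) be feasible. Suppose that one of the following holds.*

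*(A) $r_0>0$. In this case put $\bar r=r_0$ and $U=\mathbb R^s$.*

*(B) $P$ has light tails and every point of $S(P)$ is regular. In this case let $\bar r>0$ and the neighborhood $U$ of $0$ be those constructed in Step 1 below.*

*Then for Lebesgue almost every $c\in U$ and every $\alpha>0$,*

$$\limsup_{N\to\infty}\frac1N\log\operatorname{Prob}\{d(w^c_N,S_c(P))\ge\alpha\}\le-\min\{k_c(\alpha-),\bar r\}.\tag{11}$$

*For such $c$, if $k_c(\alpha-)=k_c(\alpha)\le\bar r$, then*
$$\lim_{N\to\infty}\frac1N\log\operatorname{Prob}\{d(w^c_N,S_c(P))>\alpha\}=-k_c(\alpha),$$
*and no consistent estimator for the $c$-tilted problem has a larger exponent. When $r_0=\infty$, this applies to all but countably many $\alpha$.*

**Proof.** The last assertions follow from (11), Theorem 5.1(i) and Lemma 2.3. We prove (11).

*Step 1: repairing answers.* Fix $c\in U$ and $0<r<\bar r$, and work in the $c$-tilted problem. Let $w_j\in C$ be a $\delta_j$-answer for $Q_j\in\mathcal Q_r$, where $\delta_j\to0$. We claim that for large $j$ there are $Q_j'\in\mathcal Q_{r+o(1)}$ and points $w_j'$ such that

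$$w_j'\text{ is feasible and }o(1)\text{-optimal under }Q_j',\qquad\|w_j'-w_j\|\to0.\tag{12}$$

In case (A), let $\rho_j$ be the parameter in (7). Adding to $F_{Q_j}(w_j)$ a vector of 1-norm at most $\delta_j/\rho_j$ makes $w_j$ feasible. Lemma 3.5 realizes this shift by a law $Q_j'\in\mathcal Q_{r+o(1)}$ with
$$\rho_j\|h_{Q_j'}-h_{Q_j}\|_\infty\le\Lambda_r\delta_j .$$
By (3) and (7),
$$f_{Q_j'}(w_j)\le V_{Q_j'}(\rho_j)+(1+2\Lambda_r)\delta_j\le v(Q_j')+o(1).$$
So (12) holds with $w_j'=w_j$.

In case (B), we first construct $U$ and $\bar r$. Cover $S(P)$ by finitely many small balls and use Lemmas 2.4 and 3.4. This gives $a,\kappa>0$ and $r_1\in(0,1]$ with the following property. If $Q\in\mathcal Q_{r_1}$, $w\in C$, $d(w,S(P))\le a$ and $\operatorname{res}_Q(w)\le a$, then a $Q$-feasible point lies within $\kappa\operatorname{res}_Q(w)$ of $w$.

By Proposition 3.6, Lemma 5.2 applies with $\alpha=a$ and gives some $\delta$. Put $\bar r=\min\{\delta,r_1\}$ and $U=\{c:\|c\|<\delta\}$. For large $j$, there is then a $Q_j$-feasible point $w_j'$ within $\kappa\delta_j$ of $w_j$. The objectives are uniformly Lipschitz by Lemma 2.4. So (7) gives (12) with $Q_j'=Q_j$.

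*Step 2: the exceptional tilts.* For $r>0$ and a unit vector $u$, define
$$\sigma_{r,u}(c)=\sup\Big\{\min_{w\in S_c(Q)}u^Tw:\ Q\in\mathcal Q_r,\ v(Q)<\infty\Big\}.$$
This function is finite. It is also lower semicontinuous, because each map $c\mapsto S_c(Q)$ has a closed graph and values in $C$.

Let $w$ be feasible and $\delta$-optimal for the tilt $c$ under some $Q\in\mathcal Q_r$. Let $t>0$ and $w'\in S_{c+tu}(Q)$. Adding the two optimality inequalities gives $u^Tw'\ge u^Tw-\delta/t$. Hence

$$\sigma_{r,u}(c+tu)\ge u^Tw-\delta/t.\tag{13}$$

Taking $\delta=0$ shows that $\sigma_{r,u}$ is nondecreasing along every line in the direction $u$. The Borel set
$$\{c:\lim_{t\downarrow0}\sigma_{r,u}(c+tu)>\sigma_{r,u}(c)\}$$
therefore meets each such line in a countable set. It is null by Fubini's theorem.

Exclude these sets for all rational $r>0$ and all $u$ in a countable dense subset $\mathcal U$ of the unit sphere. Exclude also the tilts for which $S_c(P)$ is not a singleton. These form a null set, because the concave optimal value function of $c$ is not differentiable there.

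*Step 3: conclusion.* Fix a remaining $c\in U$, with $S_c(P)=\{w^*\}$. Let $0<\beta<\alpha$ and $0<r<\min\{k_c(\beta),\bar r\}$. If no such pair exists, (11) is trivial. Choose a rational $r'$ with $r<r'<k_c(\beta)$. By (5),

$$d(w^*,S_c(Q))\le\beta\qquad\text{for all }Q\in\mathcal Q_{r'}.\tag{14}$$

In particular, the problem is feasible under all these laws.

We claim that, for small $\delta$, every $\delta$-answer for a law in $\mathcal Q_r$ is at distance less than $\alpha$ from $w^*$. Otherwise there are $\delta_j$-answers $w_j\to\bar w$, with $\delta_j\to0$ and $\|\bar w-w^*\|\ge\alpha$. Choose $u\in\mathcal U$ with $u^T(\bar w-w^*)>\beta$.

The laws $Q_j'$ of Step 1 eventually lie in $\mathcal Q_{r'}$. Applying (13) to $w_j'$ and letting $j\to\infty$ gives $\sigma_{r',u}(c+tu)\ge u^T\bar w$ for every $t>0$. Since $c$ was not excluded,
$$\sigma_{r',u}(c)\ge u^T\bar w>u^Tw^*+\beta .$$
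This contradicts (14), and the claim follows.

Proposition 4.2(i) now bounds the left side of (11) by $-r$. Let $r$ increase to $\min\{k_c(\beta),\bar r\}$, and then let $\beta\uparrow\alpha$. ∎

Conditions (A) and (B), and the exceptional tilts, can all be dropped if estimators are judged by their worst case over small perturbations of the data. For $\theta=(b,c,t)$, consider (1) with integrands
$$f(w,\xi)-c^Tw+t\|w\|^2\qquad\text{and}\qquad F(w,\xi)+b .$$
Let $S_\theta(Q)$ be its solution set and $w_N^\theta$ the output of the doubling rule. Put
$$k_*(\alpha)=\lim_{\delta\downarrow0}\ \inf\{\mathrm{KL}(Q\|P):Q\in\mathcal Q,\ \|\theta\|\le\delta,\ \operatorname{dist}(S_\theta(Q),S(P))>\alpha\}.$$
For a family $T=(T_N^\theta)$ of estimators, put
$$J(T,\alpha)=\lim_{\delta\downarrow0}\ \sup_{\|\theta\|\le\delta}\ \limsup_{N\to\infty}\frac1N\log\operatorname{Prob}\{d(T_N^\theta,S(P))>\alpha\}.$$

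**Theorem 5.5** *Let Assumption 2.1 hold, let (1) be feasible, and let $\alpha>0$. If each $T^\theta_N$ is consistent for its own problem, then $J(T,\alpha)\ge-k_*(\alpha)$. The family $(w_N^\theta)$ is consistent in this sense and satisfies $J((w_N^\theta),\alpha)\le-k_*(\alpha-)$.*

**Proof.** The lower bound follows from Lemma 2.3, and consistency from Theorem 5.1(i).

For the upper bound, fix $0<\beta<\alpha$ and $0<r<k_*(\beta)$. There is $\delta_0>0$ such that

$$\operatorname{dist}(S_\theta(Q),S(P))\le\beta\qquad\text{for }\|\theta\|\le\delta_0,\ Q\in\mathcal Q_r.\tag{15}$$

Let $\delta_j\to0$ and $\theta_j=(b_j,c_j,t_j)\to0$. Let $w_j$ be a $\delta_j$-answer for $Q_j\in\mathcal Q_r$ in problem $\theta_j$. By (15), $w_j\in C$ for large $j$. Let $\rho_j$ be its parameter in (7).

Choose $b_j'$ with $\|b_j'-b_j\|_1\le\delta_j/\rho_j$ so that $w_j$ is feasible for the shift $b_j'$. Every point $w'$ feasible for that shift has residual at most $\delta_j/\rho_j$ in problem $\theta_j$. Thus (7) gives
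$$f_{Q_j}(w_j)\le f_{Q_j}(w')+o(1),$$
uniformly in such $w'$.

Fix $t>0$ so small that $\theta_j'=(b_j',2tw_j,t)$ has norm at most $\delta_0$ for large $j$. Up to a constant, the objective of problem $\theta_j'$ is $f_{Q_j}(w)+t\|w-w_j\|^2$. All its solutions therefore lie within $o(1)$ of $w_j$. By (15), $\limsup d(w_j,S(P))\le\beta$.

It follows that, for small $\delta$, all $\delta$-answers with $\|\theta\|\le\delta$ and $Q\in\mathcal Q_r$ lie within $\alpha$ of $S(P)$. Proposition 4.2(i), applied to each problem $\theta$, gives $J((w_N^\theta),\alpha)\le-r$. Let $r\uparrow k_*(\beta)$ and $\beta\uparrow\alpha$. ∎

If the tails are light and one optimal solution is regular, then $k_*(\alpha)>0$ for all $\alpha>0$. Indeed, let $\theta_j\to0$ and $\mathrm{KL}(Q_j\|P)\to0$. Lemmas 2.4 and 3.4 give feasible points of the perturbed problems that converge to the regular solution. Hence their optimal solutions cluster in $S(P)$.

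## 6 Examples and concluding remarks

### 6.1 Examples

**Example 6.1 (Exponential convergence without an exact penalty).** Let $\xi$ be standard normal and consider
$$\min\ y\quad\text{s.t.}\quad y\in[0,2],\quad0\le(y-1)^3+\mathbb E[\xi]\perp y\ge0 .$$
The solution is $y=1$. It does not minimize $y+\rho|y-1|^3$ for any $\rho$, so no exact penalty parameter exists. The problem is nevertheless entropically stable by Proposition 3.6(ii).

Here $r_0=\infty$. Each law has at most one feasible point, so the null set in the proof of Theorem 5.4 is empty. If $|\mathbb E_Q\xi|<1$, that point is $1-(\mathbb E_Q\xi)^{1/3}$. For $0<\alpha<1$, the estimator thus has the optimal exponent $k(\alpha)=\alpha^6/2$.

**Example 6.2 (Exponential convergence is impossible).** Let $\xi$ be uniform on $[-1,1]$ and consider
$$\min\ -y\quad\text{s.t.}\quad y\in[0,1],\quad0\le\mathbb E[\xi]\perp y\ge0 .$$
Then $S(P)=\{1\}$, while $S(Q)=\{0\}$ whenever $\mathbb E_Q\xi>0$. So no consistent estimator converges exponentially. Scheme (2) with a fixed $\rho$ does converge exponentially at $P$, but it converges to the wrong point whenever $0<\mathbb E_Q\xi<1/\rho$.

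**Example 6.3 (A stable problem on which plain SAA and every fixed penalty fail).** Let $\Xi\subset[0,1]$ be a Cantor set that is linearly independent over $\mathbb Q$; such sets exist by [13]. Let $P$ be an atomless law on $\Xi$. Choose $N_j$ growing so fast that the sets
$$I_j=\{t:j^{-1}\le\sqrt{N_j}\,|t-\mathbb E\xi|\le j\}$$
have disjoint open neighborhoods $O_j$. By the central limit theorem, the mean of $N_j$ observations lies in $I_j$ with probability tending to one.

Let $\Gamma_j$ be the compact set of pairs $(N_j^{-1}\sum_it_i,\ t_1)$ with $t_1,\dots,t_{N_j}\in\Xi$. By linear independence, the average determines the points $t_i$ up to order. So each section of $\Gamma_j$ over a fixed average is finite.

Take smooth compactly supported cutoffs decreasing to the indicator of $\Gamma_j$. By Dini's theorem, one of them, $\varphi_j:\mathbb R^2\to[0,1]$, satisfies $\mathbb E[\varphi_j(t,\xi)]\le1/4$ for all $t\in[0,1]$. Let $\chi_j\ge0$ be smooth, compactly supported in $O_j$, and positive on $I_j$. Choose $a_j>0$ so small that
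$$G(t,\xi)=\sum_ja_j\chi_j(t)\big(\tfrac12-\varphi_j(t,\xi)\big)$$
is smooth. Now set
$$D=[0,1]\times[-1,1]\times\{0\}\subset\mathbb R^2\times\mathbb R^4,\qquad f=x_2,\qquad F=(\xi-x_1,\ x_1-\xi,\ G(x_1,\xi),\ -x_2^2).$$

For $Q\in\mathcal Q_{1/8}$, Pinsker's inequality gives $\mathbb E_Q[G(t,\xi)]\ge0$ on $[0,1]$. Hence $v(Q)=0$, and $w_N$ converges exponentially by Theorem 5.3.

In plain SAA, $x_1$ must equal the sample mean. If $N=N_j$ and this mean lies in $I_j$, the sample average of $G$ is negative. So plain SAA is infeasible with probability tending to one along $N_j$. With a fixed $\rho$, scheme (2) minimizes $x_2+\rho x_2^2$ and stays away from the solution $x_2=0$.

Entropic stability is thus strictly weaker than upper semicontinuity of the optimal value under uniform perturbations of $h_P$, even along sample averages.

**Example 6.4 (Exceptional tilts cannot be avoided).** Let $x\in\{0,1\}$, $y=0$, $f=0$ and $F=1+(2x-1)\xi$. Let $P_\pm$ be the normal laws with means $\pm2$ and variance one. Their solutions are $x=1$ and $x=0$, respectively. For both laws, $r_0=\infty$ and $k(\alpha)=9/2$ for $0<\alpha<1$.

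An estimator with accuracy $1/3$ gives a test between $P_+$ and $P_-$. The sum of the error probabilities of any such test is at least $e^{-2N+o(N)}$. So at $c=0$, no estimator attains $k(1/3)$ for both laws.

### 6.2 Concluding remarks

The results concern global solutions of (2), as does [11, Theorem 5.1]. We make no claim about stationary points. The rates are asymptotic, and the slowly decreasing tolerances were chosen to be independent of the problem rather than tuned for computation.

The equivalence in Theorem 5.3 is proved for light tails only. When $r_0=0$ and regularity fails, Theorem 5.5 identifies the local minimax exponent. We do not know whether some estimator also attains the bound $k_c$ for almost every tilt in that case.

## Appendix

**Proof of Lemma 2.4.** Choose $t_0>0$ with $B:=\mathbb E[L^2e^{t_0L}]<\infty$, and put $\psi=L\operatorname{sign}(dQ/dP-1)$. For $0<t\le t_0$, Taylor's formula gives
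$$\log\mathbb E[e^{t\psi}]\le t\,\mathbb E[\psi]+Bt^2/2 .$$
The variational inequality for relative entropy states that $t\,\mathbb E_Q[\psi]\le\mathrm{KL}(Q\|P)+\log\mathbb E[e^{t\psi}]$. Therefore
$$\int L\,|dQ-dP|=\mathbb E_Q[\psi]-\mathbb E[\psi]\le\frac rt+\frac{Bt}2 .$$
Take $t=t_0\sqrt r$. The bounds on $h_Q-h_P$ then follow from Assumption 2.1. ∎
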